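# Testing High-dimensional Uncorrelatedness via Random Integration without Fourth Moments: Exact Conditions for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Song (2026) test whether two high-dimensional random vectors are uncorrelated by studentizing an estimate of a weighted squared norm of their cross-covariance. Their normal limit requires latent factors with eight moments, and earlier work on a related statistic requires four. This paper determines what happens below four. For independent factors with $\nu\in(2,4]$ bounded moments, the normal null limit holds uniformly over models of effective rank at least $r_n$ if and only if $r_n^{\nu-2}/n^{4-\nu}\to\infty$. For factors with tail index strictly between two and four, we give an explicit condition on the loadings and weights that is necessary and sufficient for each individual sequence of null models. Symmetry is not assumed. Above the moment threshold, the usual power formula holds for all alternatives. Below it, no test attains that power uniformly.

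## 1 Introduction

Many studies record two long vectors of measurements on each of a small number of subjects and ask whether the vectors are correlated. A standard approach estimates the squared Frobenius norm of the cross-covariance matrix and compares the studentized estimate with a normal quantile. Since genomic and financial data often have heavy tails, it matters how many moments this calibration needs.

Srivastava and Reid (2012) treated Gaussian data, and Ramdas et al. (2016) gave a minimax lower bound in that setting. Huang and Song (2026) introduced weights through random integration. They proved a normal limit in a linear factor model with eight moments and a trace condition on both marginal covariances. The closest earlier result is that of Yata and Aoshima (2016), who use a different unbiased estimator of the unweighted norm. They need bounded fourth moments, factorization of certain mixed moments, and the trace condition on only one vector. They also obtain the power function for all alternatives.

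Infinite fourth moments have been studied for data matrices with independent entries. Heiny and Kleemann (2023) obtain stable limits for the Frobenius norm of the sample covariance matrix. Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) find phase transitions for the corresponding statistic of the sample correlation matrix. These results do not cover vectors that are uncorrelated but dependent. Nor do limit theorems derived under independence, such as those of Gao et al. (2021). If two uncorrelated vectors share a factor, their cross products contain the square of that factor. Without a fourth moment, the estimator of the norm then has infinite variance.

We study the statistic of Huang and Song, unchanged, in this situation. First, we prove its normal limit under a Lindeberg-type condition that assumes no moment of order above two. This contains their null limit theorems. Second, we find the exact trade-off between moments, effective rank and sample size. For example, when the effective rank is of order $n$, any $\nu>3$ moments suffice and three do not. Third, for power tails we characterize all sequences of null models along which the statistic is asymptotically standard normal. Finally, we show that the same moment threshold limits the power of every test. To our knowledge, these are the first such results for the null of uncorrelatedness with infinite fourth moments.

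Section 2 defines the statistic and Section 3 states the results. Section 4 evaluates the criterion in three designs, and Section 5 concludes. Proofs are in Appendices A and B. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\log_+x=\max(\log x,0)$. Limits are taken as $n\to\infty$.

## 2 Testing procedures

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. in $\mathbb R^p\times\mathbb R^q$, with marginal covariances $\Sigma_1,\Sigma_2$ and cross-covariance $\Sigma$. The hypothesis is $\mathcal H_0:\Sigma=0$. For deterministic positive semidefinite weights $W_1,W_2$, put
$$
Q=\operatorname{tr}(W_1\Sigma W_2\Sigma'),\qquad V_x=\operatorname{tr}((W_1\Sigma_1)^2),\qquad V_y=\operatorname{tr}((W_2\Sigma_2)^2),
$$
and assume $V_xV_y>0$. Huang and Song take $p=q$ and $W_1=W_2$ equal to a diagonal matrix plus a matrix of rank one.

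Let $\mathbb U[\cdot]$ average an expression over all ways of replacing its observation indices by distinct elements of $\{1,\dots,n\}$. Their estimator of $Q$ is
$$
\begin{aligned}
\hat Q_n&=\mathbb U\big[X_1'W_1X_2\,(Y_2'W_2Y_1-2Y_2'W_2Y_3+Y_3'W_2Y_4)\big]\\
&=\tfrac14\,\mathbb U\big[(X_1-X_3)'W_1(X_2-X_4)\,(Y_1-Y_3)'W_2(Y_2-Y_4)\big].
\end{aligned}\tag{2.1}
$$
The second form shows that the means play no role. Define $\hat V_x$ by replacing $(Y,W_2)$ with $(X,W_1)$ in (2.1), and define $\hat V_y$ symmetrically. With $N=n(n-1)/2$, set
$$
\sigma_n^2=V_xV_y/N,\qquad \hat\sigma_n^2=\hat V_x\hat V_y/N,\qquad \hat T_n=\hat Q_n/\hat\sigma_n,
$$
where $\hat T_n=0$ if $\hat\sigma_n=0$. The test rejects when $\hat T_n$ exceeds the standard normal quantile $z_{1-\alpha}$.

## 3 Asymptotic theory

Dimensions, loadings, weights and factor distributions may all depend on $n$ unless stated otherwise.

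### 3.1 Asymptotic null distribution

**Assumption 3.1.** We have $X_i=\mu_1+\Gamma_1Z_i$ and $Y_i=\mu_2+\Gamma_2Z_i$, where the $Z_i\in\mathbb R^d$ are i.i.d. with mean zero and identity covariance. One of the following holds.

(a) The coordinates of $Z_1$ are independent, and the $Z_{1k}^2$ are uniformly integrable over $k$ and $n$.

(b) The fourth moments are uniformly bounded, and $\mathbb E\prod_kZ_{1k}^{j_k}=\prod_k\mathbb EZ_{1k}^{j_k}$ for all integers $0\le j_k\le4$ with $\sum_kj_k\le8$.

Case (a) is our main concern. Case (b) covers the model of Huang and Song. Define
$$
A=\frac{\Gamma_1'W_1\Gamma_1}{\sqrt{V_x}},\qquad B=\frac{\Gamma_2'W_2\Gamma_2}{\sqrt{V_y}},\qquad
r=\frac1{\|A\|\|B\|}=\frac{\sqrt{V_xV_y}}{\lambda_{\max}(W_1\Sigma_1)\lambda_{\max}(W_2\Sigma_2)}.
$$
Then $\|A\|_F=\|B\|_F=1$ and $r\ge1$. We call $r$ the effective rank. It has order $\sqrt{pq}$ when the eigenvalues of each $W_i\Sigma_i$ are comparable. The overlap between the two sets of loadings is measured by
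$$
g_{kl}=A_{kl}B_{kl},\qquad w_k=\{(A^2)_{kk}(B^2)_{kk}\}^{1/2}.
$$
With $\xi_{ik}=Z_{ik}^2-1$ and $\phi(x)=\min(|x|,x^2)$, let
$$
L_{1n}=n\sum_k\mathbb E\,\phi\Big(\frac{w_k\xi_{1k}}{\sqrt n}\Big),\qquad
L_{2n}=n^2\sum_{k,l}\mathbb E\,\phi\Big(\frac{g_{kl}\xi_{1k}\xi_{2l}}n\Big).
$$

The studentizer is consistent without further conditions, even when $\hat Q_n$ has infinite variance.

**Lemma 3.1.** *Under Assumption 3.1, $\hat\sigma_n/\sigma_n\stackrel p\to1$.*

**Theorem 3.1.** *Suppose Assumption 3.1 and $\mathcal H_0$ hold. If $r\to\infty$ and $L_{1n}+L_{2n}\to0$, then $\hat Q_n/\sigma_n$ and $\hat T_n$ both converge in distribution to $\mathcal N(0,1)$.*

By Lemma A.1(1),
$$
L_{1n}+L_{2n}\le\max_k\mathbb E\min\Big(\sqrt n|\xi_{1k}|,\frac{\xi_{1k}^2}r\Big)+\max_{k,l}\mathbb E\min\Big(n|\xi_{1k}\xi_{2l}|,\frac{\xi_{1k}^2\xi_{2l}^2}r\Big).\tag{3.1}
$$
With bounded fourth moments this is $O(1/r)$. The only condition left is $r\to\infty$, which is equivalent to the spectral condition of Yata and Aoshima. Huang and Song assume that both $\|A\|$ and $\|B\|$ tend to zero, so their Theorems 3.1 and 3.2 follow.

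For i.i.d. factors from any fixed law with finite variance, the right side of (3.1) tends to zero as $r\to\infty$ with $n$ fixed. Finite variance therefore suffices once $r$ grows fast enough. The next theorem gives the exact rate under a moment bound.

Fix $\nu\in(2,4]$, $K_0>1$ and numbers $r_n\ge1$. Let $\mathcal P_n$ consist of all factor models and weights for which the factors are independent and standardized, $\max_k\mathbb E|Z_{1k}|^\nu\le K_0$, and $r\ge r_n$. Let $\mathcal P_n^0$ be the subclass satisfying $\mathcal H_0$.

**Theorem 3.2.** *(1) We have $\sup_{\mathcal P_n^0}\sup_x|\mathbb P(\hat T_n\le x)-\Phi(x)|\to0$ if and only if*
$$
r_n^{\nu-2}/n^{4-\nu}\to\infty.\tag{3.2}
$$
*(2) If the ratio in (3.2) tends to zero, then $\liminf_n\sup_{\mathcal P_n^0}\mathbb P(\hat T_n>z_{1-\alpha})\ge1/2$ for every $\alpha\in(0,1)$.*

Theorem 3.2 concerns the worst model in a class. For power tails, the question can be decided for every sequence of models.

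**Assumption 3.2.** The $Z_{ik}$ are i.i.d. from a fixed law with mean zero and variance one. For some $\beta\in(2,4)$, the function $t^\beta\,\mathbb P(|Z_{11}|>t)$ is bounded away from zero and infinity on $[1,\infty)$.

Put $s=\beta/2$ and $\gamma_k=\sum_l|g_{kl}|^s$. Omitting terms with $g_{kl}=0$, define
$$
\Theta_{1n}=n^{1-s/2}\sum_kw_k^s,\qquad
\Theta_{2n}=n^{2-s}\sum_{k,l}|g_{kl}|^s\Big\{1+\log_+\frac{|g_{kl}|^s}{n^{2-s}\gamma_k\gamma_l}\Big\}.
$$

**Theorem 3.3.** *Suppose Assumptions 3.1–3.2 and $\mathcal H_0$ hold. For any sequence of dimensions, loadings and weights, $\hat T_n\stackrel d\to\mathcal N(0,1)$ if and only if*
$$
r\to\infty,\qquad\Theta_{1n}\to0,\qquad\Theta_{2n}\to0.
$$

The quantity $\Theta_{1n}$ controls the effect of one extreme value of a shared factor. The quantity $\Theta_{2n}$ controls the interaction of extreme values in two observations. Its logarithmic form is modeled on the criterion of Cambanis, Rosiński and Woyczyński (1985) for quadratic forms in stable variables, although our proof does not use their theorem.

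**Corollary 3.1.** *In the setting of Theorem 3.3, $\hat T_n\stackrel d\to\mathcal N(0,1)$ whenever*
$$
r^{\beta-2}/(n^{4-\beta}\log^2n)\to\infty.\tag{3.3}
$$
*If $d=O(r)$ and $\liminf_n\sum_kg_{kk}>0$, then (3.3) is also necessary.*

### 3.2 Asymptotic power

The threshold (3.2) also governs power.

**Theorem 3.4.** *(1) Suppose Assumption 3.1 holds, $\max_k\mathbb E|Z_{1k}|^\nu\le K_0$, and $r^{\nu-2}/n^{4-\nu}\to\infty$. Then, with no restriction on $\Sigma$,*
$$
\mathbb P(\hat T_n>z_{1-\alpha})-\Phi(Q/\sigma_n-z_{1-\alpha})\to0.
$$
*(2) Suppose $r_n^{\nu-2}/n^{4-\nu}\to0$. There are numbers $b_n\to\infty$ with the following property. Any sequence of tests with size at most $\alpha+o(1)$ over $\mathcal P_n^0$ has worst-case power at most $\alpha+o(1)$ over the models in $\mathcal P_n$ with $Q/\sigma_n\ge b_n$.*

Part (1) extends the power formula of Huang and Song below four moments and does not need their Assumption 3.3. Part (2) shows that truncation, resampling or a different statistic cannot restore the formula uniformly below the threshold.

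## 4 Examples

Take $p=q$, identity weights, and factors satisfying Assumption 3.2. Each design below has $\Sigma_1=\Sigma_2=I_p$, $\Sigma=0$ and $r=p$. Subscripts here index coordinates.

*Separate factors.* Let $X_k=Z_k$ and $Y_k=Z_{p+k}$. Then $\Theta_{1n}=\Theta_{2n}=0$.

*Crossed factors.* Index $2p^2$ factors by $(a,b,\pm)$, and let
$$
X_a=(2p)^{-1/2}\sum_b(Z_{ab+}+Z_{ab-}),\qquad Y_b=(2p)^{-1/2}\sum_a(Z_{ab+}-Z_{ab-}).
$$
Here $w_k=1/(2p^2)$. Also $|g_{kl}|=1/(4p^3)$ when $k$ and $l$ share the pair $(a,b)$, and $g_{kl}=0$ otherwise. Hence $\Theta_{1n}=n^{1-s/2}(2p^2)^{1-s}$ and $\Theta_{2n}=O\{\Theta_{1n}^2p^{s-2}(1+\log p)\}$, so $\Theta_{1n}$ decides the outcome.

*Paired factors.* Let $X_k=(Z_k+Z_{p+k})/\sqrt2$ and $Y_k=(Z_k-Z_{p+k})/\sqrt2$. Then $d=2p$ and $\sum_kg_{kk}=1/2$, so both parts of Corollary 3.1 apply.

The necessary and sufficient conditions for the standard normal limit are therefore as follows.

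| Design | Tail index $\beta\in(2,4)$ | Standardized $t_3$ factors |
|---|---|---|
| Separate | $p\to\infty$ | $p\to\infty$ |
| Crossed | $p^{4(\beta-2)}/n^{4-\beta}\to\infty$ | $p/n^{1/4}\to\infty$ |
| Paired | $p^{\beta-2}/(n^{4-\beta}\log^2n)\to\infty$ | $p/(n\log^2n)\to\infty$ |

Thus, below four moments, the covariance matrices and the factor distribution do not determine whether the normal limit holds. The loadings matter as well.

## 5 Conclusion

The normal limit of the random integration statistic extends below four moments, because a large effective rank compensates for heavy tails. We have given the exact threshold for moment classes and an exact criterion for individual models with tail index in $(2,4)$.

Below four moments we assume independent factors, which is stronger than factorization of moments. For individual models outside Assumption 3.2, including tail index exactly four, we prove only the sufficient condition of Theorem 3.1. Data-dependent weights are not treated.

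## A Preliminary lemmas

Assumption 3.1 is in force, and we take $\mu_1=0$ and $\mu_2=0$. Positive constants $c,C$ may change between lines. They do not depend on $n$, the dimensions, the loadings or the weights.

Let $\rho=\operatorname{tr}(AB)=Q/\sqrt{V_xV_y}$, so that $Q/\sigma_n=\sqrt N\rho$. Under $\mathcal H_0$ we have $AB=0$. On symmetric matrices define
$$
\langle M_1,M_2\rangle=\operatorname{tr}(AM_1BM_2).
$$
This is the Frobenius inner product of $A^{1/2}M_1B^{1/2}$ and $A^{1/2}M_2B^{1/2}$. Write
$$
S_i=Z_iZ_i'=I+D_i+F_i,\qquad D_i=\operatorname{diag}(\xi_{i1},\dots,\xi_{id}),
$$
so that $F_i$ is the off-diagonal part. Yata and Aoshima (2016) use the same separation of terms. With $P_k=e_ke_k'$ for the standard basis vectors $e_k$, we have $\langle P_k,P_l\rangle=g_{kl}$.

The products $Z_{1k}Z_{1l}$, $k<l$, are orthonormal. Hence, for every matrix $K$,
$$
\mathbb E\operatorname{tr}^2(KF_1)=\sum_{k<l}(K_{kl}+K_{lk})^2=\|K\|_F^2+\operatorname{tr}(K^2)-2\sum_kK_{kk}^2\le2\|K\|_F^2.\tag{A.1}
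$$
Taking $K=AP_kB$ shows that $f_{jk}=\langle P_k,F_j\rangle$ satisfies
$$
\mathbb Ef_{jk}^2=w_k^2+(AB)_{kk}^2-2\sum_lg_{kl}^2\le2w_k^2.\tag{A.2}
$$
If a kernel $h$ in $j\le4$ observations is centered in each argument, terms with different index sets are orthogonal. Therefore
$$
\|\mathbb U[h]\|_2\le Cn^{-j/2}\|h\|_2.\tag{A.3}
$$

**Lemma A.1.** *(1) We have $\sum_l|g_{kl}|\le w_k\le1/r$ and $\sum_kw_k\le1$. Consequently $\sum_{k,l}|g_{kl}|^s\le\sum_kw_k^s\le r^{1-s}$ for $s\ge1$.*

*(2) We have $0\le\rho\le1$, $\|AB\|_F^2\le\rho/r$ and $\sum_k|(AB)_{kk}|\le\sqrt\rho$.*

*Proof.* Part (1) and the bound $\rho\le1$ follow from the Cauchy–Schwarz inequality. Since $\rho=\|A^{1/2}B^{1/2}\|_F^2$, we get $\|AB\|_F^2\le\|A\|\|B\|\rho$.

The matrix $g=(g_{kl})$ is positive semidefinite by the Schur product theorem, and $(g\mathbf 1)_k=(AB)_{kk}$. For every sign vector $\varepsilon$, part (1) gives $\varepsilon'g\mathbf 1\le(\varepsilon'g\varepsilon)^{1/2}(\mathbf 1'g\mathbf 1)^{1/2}\le\sqrt\rho$. ∎

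Let $\mathcal M$ be the family of multilinear polynomials in the coordinates of independent copies of $Z_1$ that have degree at most four, no constant term, and degree at most two in each copy. Their monomials are orthonormal.

**Lemma A.2.** *(1) Suppose the pairs $(Z_{ik},Z_{ik}^\circ)$ are independent, each $Z_{ik}^\circ$ has mean zero and variance one, and $\|Z_{ik}-Z_{ik}^\circ\|_2\le\epsilon$. Then $\|\psi(Z)-\psi(Z^\circ)\|_2\le4\epsilon\|\psi(Z)\|_2$ for $\psi\in\mathcal M$.*

*(2) The variables $\psi^2$ with $\psi\in\mathcal M$ and $\|\psi\|_2\le1$ are uniformly integrable, also over $n$. Moreover, $\mathbb P(|\psi|\ge\|\psi\|_2/2)\ge c$ for every $\psi\in\mathcal M$.*

*Proof.* In (1), the differences of corresponding monomials are orthogonal. Each has norm at most $4\epsilon$ by telescoping.

For (2) we use hypercontractivity (Mossel et al., 2010, Propositions 3.11, 3.12 and 3.16). A multilinear polynomial of degree at most four in independent standardized variables satisfies $\mathbb E\psi^4\le C(\mathbb E\psi^2)^2$, where $C$ depends only on a bound for their fourth moments. In case (b), $\mathbb E\psi^4$ has the same value as for independent coordinates, so this applies directly.

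In case (a), let $Z_{ik}^{(t)}$ be the standardized version of $Z_{ik}1(|Z_{ik}|\le t)$. Uniform integrability gives $\sup\|Z_{ik}-Z_{ik}^{(t)}\|_2\to0$ as $t\to\infty$, and $|Z_{ik}^{(t)}|\le4t$ for large $t$. By (1), the family is approximated arbitrarily well in $L^2$ by families bounded in $L^4$. Its squares are thus uniformly integrable.

Finally, choose $L$ such that $\mathbb E\psi^21(|\psi|>L)\le1/4$ whenever $\|\psi\|_2=1$. Then $1\le1/2+L^2\,\mathbb P(|\psi|\ge1/2)$. ∎

**Lemma A.3.** *Let $y_u$ be independent and integrable, and put $\bar y_u=y_u-\mathbb Ey_u$. For real coefficients $h_u$ and $h_{uv}$,*
$$
\mathbb E\Big|\sum_uh_u\bar y_u\Big|\le\sqrt{\Lambda_1}+2\Lambda_1,\qquad
\mathbb E\Big|\sum_{u<v}h_{uv}\bar y_u\bar y_v\Big|\le\sqrt{\Lambda_2}+4\Lambda_2,
$$
*where $\Lambda_1=\sum_u\mathbb E\phi(h_uy_u)$ and $\Lambda_2=\sum_{u<v}\mathbb E\phi(h_{uv}y_uy_v)$.*

*Proof.* Split $h_{uv}y_uy_v$ according to whether its modulus exceeds one, and center each piece in both arguments. The two centered pieces sum to $h_{uv}\bar y_u\bar y_v$. The small pieces are orthogonal, and centering does not increase their $L^2$ norms. Centering multiplies the $L^1$ norm of a large piece by at most four. The linear case is the same with one centering. ∎

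Put $H_{ij}=\langle F_i,F_j\rangle$ and
$$
G_n=\frac1{\sqrt N}\sum_{i<j}H_{ij},\qquad J_n=\frac{2\sqrt N}n\sum_i(Z_i'ABZ_i-\rho),
$$
$$
R_{1n}=\frac1{\sqrt N}\sum_{i\ne j}\sum_k\xi_{ik}f_{jk},\qquad R_{2n}=\frac1{\sqrt N}\sum_{i<j}\sum_{k,l}g_{kl}\xi_{ik}\xi_{jl}.
$$

**Lemma A.4.** *If $\rho/r\to0$, then*
$$
\frac{\hat Q_n}{\sigma_n}=\frac1{\sqrt N}\sum_{i<j}\langle S_i,S_j\rangle+o_p(1)=\sqrt N\rho+J_n+G_n+R_{1n}+R_{2n}+o_p(1).\tag{A.4}
$$
*In case (a), $\mathbb E|R_{jn}|\le C(\sqrt{L_{jn}}+L_{jn})$ for $j=1,2$. In case (b), $\mathbb ER_{jn}^2\le C/r$.*

*Proof.* The second equality in (A.4) follows by expanding $S_i$. For the first, (2.1) shows that it suffices to prove that
$$
\mathbb U[Z_1'AZ_2\,Z_3'BZ_4]\qquad\text{and}\qquad\mathbb U[Z_1'A(I+F_2+D_2)BZ_3]
$$
are $o_p(1/n)$. By (A.3), the first has $L^2$ norm $O(n^{-2})$. In the second, the term with $I$ has norm at most $Cn^{-1}\sqrt{\rho/r}$. The term with $F_2$ has norm $O(n^{-3/2})$, because (A.1) applied to each entry gives $\mathbb E\|AF_2B\|_F^2\le2$.

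The term with $D_2$ has kernel $\sum_k\xi_{2k}(AZ_1)_k(BZ_3)_k$. In case (b) its second moment is at most $C\sum_kw_k^2\le C$, and (A.3) applies. In case (a), write $\xi_{ik}=\xi_{ik}^\le+\xi_{ik}^>$ for the centered parts of $\xi_{ik}$ below and above a level $t$ in modulus. The first part contributes at most $Ctn^{-3/2}$ in $L^2$. For the second, fix the observation and coordinate carrying $\xi^>$. The average over the other two observations is independent of it and has norm at most $Cw_k/n$. This part therefore contributes at most $Cn^{-1}\sup_k\mathbb E|\xi_{1k}^>|$ in $L^1$. Taking $t=n^{1/4}$ proves (A.4).

In case (b) the $\xi_{1k}$ are uncorrelated, so (A.2), (A.3) and Lemma A.1 give the bounds on $R_{jn}$. In case (a), Lemma A.3 bounds $R_{2n}$. For $R_{1n}$, split $\xi_{ik}$ as above at the level $\sqrt n/w_k$. The small part has second moment at most $C\sum_kw_k^2\mathbb E(\xi_{1k}^\le)^2\le CL_{1n}$. The large part has first absolute moment at most
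$$
\frac1{\sqrt N}\sum_{i,k}\mathbb E|\xi_{ik}^>|\,\Big\|\sum_{j\ne i}f_{jk}\Big\|_2\le C\sqrt n\sum_kw_k\mathbb E|\xi_{1k}^>|\le CL_{1n}.\qquad∎
$$

**Lemma A.5.** *We have $\mathbb EG_n^2=1+\rho^2+O(1/r)$. If $r\to\infty$ and $\rho\to0$, then $G_n\stackrel d\to\mathcal N(0,1)$.*

*Proof.* The value $\mathbb EG_n^2=\mathbb EH_{12}^2$ depends only on $A$ and $B$, so we compute it for Gaussian factors. For these,
$$
\mathbb E\langle S_1,S_2\rangle^2=\mathbb E\{Z_1'A^2Z_1\,Z_1'B^2Z_1+2(Z_1'ABZ_1)^2\}=1+2\rho^2+O(\|AB\|_F^2).
$$
The nine terms of $\langle I+D_1+F_1,I+D_2+F_2\rangle$ are orthogonal. The constant term is $\rho$. By (A.1), (A.2) and Lemma A.1, each remaining term other than $H_{12}$ has second moment $O(1/r)$. This proves the first claim.

Let $\mathsf H$ be the matrix of the kernel $H_{12}$ in the orthonormal system $\{Z_{1k}Z_{1l}\}_{k<l}$. For a vector $x=(x_{kl})_{k<l}$, let $M_x$ be the symmetric matrix with these entries and zero diagonal. Then
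$$
0\le x'\mathsf Hx=\langle M_x,M_x\rangle\le2\,x'x/r.\tag{A.5}
$$
Theorem 1 of Hall (1984) states that a standardized degenerate $U$-statistic with symmetric kernel $H$ is asymptotically standard normal if
$$
\mathbb E\big[\{\mathbb E(H_{13}H_{23}\mid Z_1,Z_2)\}^2\big]+n^{-1}\mathbb EH_{12}^4=o\{(\mathbb EH_{12}^2)^2\}.
$$
The first term equals $\operatorname{tr}\mathsf H^4\le4r^{-2}\mathbb EH_{12}^2$. If the factors have bounded fourth moments, the second is $O(1/n)$ by hypercontractivity. This settles case (b), and also case (a) with $Z^{(t)}$ in place of $Z$ for each large fixed $t$. By Lemma A.2(1), $\sup_n\|G_n(Z)-G_n(Z^{(t)})\|_2\to0$ as $t\to\infty$, which finishes case (a). ∎

For the rest of this appendix, let Assumption 3.2 hold with $s=\beta/2$. Tildes denote independent copies, and $\zeta_{ik}=Z_{ik}^2-\tilde Z_{ik}^2$. For $y=\xi_{11}$ or $y=\zeta_{11}$, and all $t>0$,
$$
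c\min(1,t^{-s})\le\mathbb P(|y|>t)\le Ct^{-s}.\tag{A.6}
$$
Integration gives, for $t,\tau>0$ and real $h$,
$$
\begin{gathered}
\mathbb E|y|1(|y|>t)\le Ct^{1-s},\qquad\mathbb Ey^21(|y|\le t)\le Ct^{2-s},\qquad\mathbb E\phi(hy)\le C|h|^s,\\
\mathbb E|y|^s1(\tau<|y|\le t)\le C\{1+\log_+(t/\tau)\}.
\end{gathered}\tag{A.7}
$$
We also use Lévy's inequality: independent symmetric variables satisfy $\mathbb P(\max_u|y_u|>t)\le2\,\mathbb P(|\sum_uy_u|>t)$.

**Lemma A.6.** *Let $M=\sum_{i=1}^m(S_i-\tilde S_i)$. For a deterministic matrix $K$, put*
$$
a(K)=\Big(m\sum_k|K_{kk}|^s\Big)^{1/s},\qquad b(K)=\{2m\,\mathbb E\operatorname{tr}^2(KF_1)\}^{1/2}.
$$
*Then, with $c$ independent of $m$, $K$ and $x>0$,*
$$
\mathbb P(|\operatorname{tr}(KM)|>x)\ge c\min\{1,a(K)^s/x^s\}-b(K)^2/x^2,\tag{A.8}
$$
$$
\mathbb P\big(|\operatorname{tr}(KM)|\ge c\{a(K)+b(K)\}\big)\ge c.\tag{A.9}
$$

*Proof.* Abbreviate $a=a(K)$ and $b=b(K)$, and assume $a+b>0$. Write $\operatorname{tr}(KM)=\mathcal D+\psi$, where $\mathcal D=\sum_{i,k}K_{kk}\zeta_{ik}$, $\psi\in\mathcal M$ and $\|\psi\|_2=b$. Lévy's inequality, independence and (A.6) give $\mathbb P(|\mathcal D|>2x)\ge c\min(1,a^s/x^s)$. Chebyshev's inequality for $\psi$ then gives (A.8).

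Lemma A.3 applied to $\mathcal D/a$, together with (A.7), gives $\mathbb E|\mathcal D|\le Ca$. Lemma A.2 gives $\mathbb P(|\psi|\ge b/2)\ge c_0$. Hence there is a constant $\eta>0$ such that $a\le\eta b$ implies $\mathbb P(|\mathcal D+\psi|\ge b/4)\ge c_0/2$.

If $a>\eta b$, take $x=La$ in (A.8), with $L\ge1$. The right side is at least $cL^{-s}-\eta^{-2}L^{-2}$. Since $s<2$, this is positive for a large fixed $L$. The two cases prove (A.9). ∎

## B Proof of main results

**Proof of Lemma 3.1.** By (2.1), $\hat V_x/V_x=\mathbb U[\psi^2]$ with $\psi=(Z_1-Z_3)'A(Z_2-Z_4)/2$. Here $\psi\in\mathcal M$ and $\mathbb E\psi^2=1$. Truncating the kernel at $t$ gives
$$
\mathbb E|\hat V_x/V_x-1|\le Ct/\sqrt n+2\,\mathbb E\psi^21(\psi^2>t).
$$
With $t=n^{1/4}$ this tends to zero by Lemma A.2. The same argument applies to $\hat V_y$. ∎

**Proof of Theorem 3.1.** Under $\mathcal H_0$, both $\rho$ and $J_n$ vanish. Lemma A.4 gives $\hat Q_n/\sigma_n=G_n+o_p(1)$. Now apply Lemmas A.5 and 3.1. ∎

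**Proof of Theorem 3.2.** Put $s=\nu/2$. Since $\phi(x)\le|x|^s$, Lemma A.1 gives
$$
L_{1n}+L_{2n}\le Cn^{2-s}r^{1-s}=C(n^{4-\nu}/r^{\nu-2})^{1/2}.\tag{B.1}
$$
Under (3.2), Theorem 3.1 applies to every sequence of models from $\mathcal P_n^0$. Uniform convergence follows because $\Phi$ is continuous.

Suppose $\nu=4$ and (3.2) fails. Along a subsequence, $r_n$ is at most a fixed integer $p$. Take identity weights, and let $X$ and $Y$ be independent vectors of $p$ independent fair signs. By (A.4), Lemma 3.1 and the multivariate central limit theorem, $\hat T_n\stackrel d\to(\chi^2_{p^2}-p^2)/(\sqrt2p)$, which is not normal.

Now let $\nu<4$. Fix $\kappa\in(0,1)$ with $\{(1+2\kappa)/(1-\kappa)\}^s\le K_0$. For $0<\pi\le1/2$, $0<\lambda\le\kappa\pi^{-1/s}$ and $\theta\in\{-1,0,1\}$, let $\mathsf L_\theta$ be the law of
$$
\omega=\varepsilon\{1+\lambda(\iota-\pi)\}^{1/2}.
$$
Here $\varepsilon$ is a fair sign and $\iota$ is an independent Bernoulli variable with mean $(1+\theta)\pi$. Then $\mathbb E\omega^2=1+\theta\lambda\pi\ge1-\kappa$ and $(\mathbb E|\omega|^{2s})^{1/s}\le1+2\kappa$. The standardized law thus has $\nu$th absolute moment at most $K_0$.

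Take identity weights and independent variables $\omega_k\sim\mathsf L_{\theta_k}$, $\omega_k^*\sim\mathsf L_{-\theta_k}$ for $1\le k\le p$. Define one observation by
$$
X=\big((\omega_k+\omega_k^*)/\sqrt2\big)_{k\le p},\qquad Y=\big((\omega_k-\omega_k^*)/\sqrt2\big)_{k\le p}.\tag{B.2}
$$
Then $\Sigma_1=\Sigma_2=I_p$, $r=p$ and $\Sigma=\lambda\pi\operatorname{diag}(\theta_1,\dots,\theta_p)$.

Set all $\theta_k=0$. For constants $h,\mu>0$, choose
$$
p=\lceil\max(r_n,\log n)\rceil,\qquad\pi=\sqrt\mu/(n\sqrt p),\qquad\lambda^2=4hp\sqrt N.
$$
This choice is admissible for large $n$ provided
$$
\mu(3h/\kappa^2)^s\le n^{2-s}p^{1-s}.\tag{B.3}
$$
We have $w_k=1/(2p)$. Also $g_{kl}=\pm1/(4p)$ within each pair of factors and $g_{kl}=0$ otherwise. Thus $R_{1n}=0$ by (A.2), and
$$
R_{2n}=h\sum_{k=1}^p\sum_{i<j}\delta_{ik}\delta_{jk},\qquad\delta_{ik}=\iota_{ik}-\iota_{ik}^*.
$$
The $\delta_{ik}$ are i.i.d. and symmetric. A given column has exactly two nonzero entries with probability $(2\mu+o(1))/p$. It has three or more with probability $O(n^3\pi^3)=o(1/p)$. Hence $R_{2n}\stackrel d\to h(\Pi_1-\Pi_2)$, where $\Pi_1,\Pi_2$ are independent Poisson variables with mean $\mu$.

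Moreover, $\mathbb E(\omega-\varepsilon)^2\le\mathbb E|\omega^2-1|\le2\kappa\pi^{1-1/s}\to0$. By Lemma A.2(1), $G_n$ differs by $o_p(1)$ from the same polynomial evaluated at the signs, which is independent of $R_{2n}$. Lemmas A.4, A.5 and 3.1 give
$$
\hat T_n\stackrel d\to\mathcal G+h(\Pi_1-\Pi_2),\tag{B.4}
$$
with $\mathcal G$ standard normal and independent of $(\Pi_1,\Pi_2)$.

If (3.2) fails, the right side of (B.3) is bounded away from zero along a subsequence. Take $\mu=1$ and $h$ small. The limit (B.4) has variance $1+2h^2$, which proves necessity in (1).

Under the hypothesis of (2), we have $\nu<4$ and the right side of (B.3) diverges. We may then take $h=1$ and any $\mu$. As $\mu\to\infty$, the probability that the limit (B.4) exceeds $z_{1-\alpha}$ tends to $1/2$. ∎

**Proof of Theorem 3.3.** Here $s=\beta/2$. Put
$$
t_k=(n^{1-s}\gamma_k)^{-1/s},\qquad\ell_n=n\sum_kt_k^{-s}=n^{2-s}\sum_k\gamma_k\le\Theta_{2n}.
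$$
Indices with $\gamma_k=0$ are omitted from sums involving $g_{kl}$ or $t_k$.

*Sufficiency.* We show, without using $r\to\infty$, that
$$
\Theta_{1n}+\Theta_{2n}\to0\quad\Longrightarrow\quad R_{1n}+R_{2n}\stackrel p\to0.\tag{B.5}
$$
Sufficiency then follows from Lemmas A.4, A.5 and 3.1. By (A.7), $L_{1n}\le C\Theta_{1n}$, so Lemma A.4 handles $R_{1n}$.

For $u=(i,k)$ and $v=(j,l)$, put $h_{uv}=g_{kl}1(i\ne j)/n$, $t_u=t_k$ and $y_u=\xi_u1(|\xi_u|\le t_u)$. Outside an event of probability at most $C\ell_n$, every $y_u$ equals $\xi_u$. In that case
$$
\frac{\sqrt N}nR_{2n}=\sum_{u<v}h_{uv}\bar y_u\bar y_v+\sum_uh_u\bar y_u+\frac12\sum_uh_u\mathbb Ey_u,\qquad h_u=\sum_vh_{uv}\mathbb Ey_v.
$$
We have $|\mathbb Ey_v|\le Ct_v^{1-s}$ and $\sum_v|h_{uv}|^s\le t_u^{-s}$. Hölder's inequality gives $|h_u|\le Ct_u^{-1}\ell_n^{1-1/s}$. The third term is therefore $O(\ell_n^{2-1/s})$, and the second has variance $O(\ell_n^{3-2/s})$.

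For the first term, integrating over $y_v$ and using (A.7) gives
$$
\mathbb E\phi(h_{uv}y_uy_v)\le C\,\mathbb E\min\{|h_{uv}y_u|^s,\ h_{uv}^2y_u^2t_v^{2-s}\}.
$$
Split the last expectation at $|y_u|=1/(|h_{uv}|t_v)$. By (A.7) it is at most $C|h_{uv}|^s\{1+\log_+(|h_{uv}|t_ut_v)\}$. For $i\ne j$ we have $(|h_{uv}|t_ut_v)^s=|g_{kl}|^s/(n^{2-s}\gamma_k\gamma_l)$, so these bounds sum to at most $C\Theta_{2n}$. Lemma A.3 now proves (B.5).

*Necessity.* Suppose $\hat T_n\stackrel d\to\mathcal N(0,1)$.

*Step 1: decoupling.* By Lemmas 3.1 and A.4, $N^{-1/2}\sum_{i<j}\langle S_i,S_j\rangle$ is asymptotically standard normal. Let $m=\lfloor n/2\rfloor$ and
$$
M=\sum_{i=1}^m(S_i-\tilde S_i),\qquad M^*=\sum_{j=m+1}^{2m}(S_j-\tilde S_j),\qquad\Delta_n=N^{-1/2}\langle M,M^*\rangle.
$$
Evaluate the $U$-statistic four times, replacing neither, one or both blocks of observations by their copies. The alternating sum of the four values is $\Delta_n$. Hence
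$$
\limsup_n\mathbb P(|\Delta_n|>x)\le8e^{-x^2/32}\qquad(x>0).\tag{B.6}
$$

*Step 2: the diagonal coefficients vanish.* Write $\Delta_n=\operatorname{tr}(KM)$ with $K=N^{-1/2}BM^*A$, and apply Lemma A.6 conditionally on $M^*$. By (A.9) and (B.6), $b(K)=O_p(1)$. By (A.8), for $x\ge1$ and $L>0$,
$$
c\,\mathbb E\big[\min\{1,a(K)^s\}1(b(K)\le L)\big]\le x^s\,\mathbb P(|\Delta_n|>x)+L^2x^{s-2}.
$$
Let $n\to\infty$, then $x\to\infty$, then $L\to\infty$. This gives $a(K)\stackrel p\to0$. Since $K_{kk}=N^{-1/2}\langle P_k,M^*\rangle$,
$$
n^{1-s}\sum_k|\langle P_k,M^*\rangle|^s\stackrel p\to0.\tag{B.7}
$$

*Step 3: $\Theta_{1n}+\ell_n\to0$.* We have $\langle P_k,M^*\rangle=\operatorname{tr}(K_kM^*)$ with $K_k=AP_kB$, whose diagonal entries are the $g_{kl}$. By (A.2) and $s<2$,
$$
a(K_k)^s=m\gamma_k,\qquad a(K_k)^2\ge m\sum_lg_{kl}^2,\qquad b(K_k)^2=2m\Big(w_k^2-2\sum_lg_{kl}^2\Big).
$$
It follows that $\{a(K_k)+b(K_k)\}^s\ge c(n^{s/2}w_k^s+n\gamma_k)$.

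By (A.9), the left side of (B.7) is therefore at least $c(\Theta_{1n}+\ell_n)$ times a weighted average of indicators, each with mean at least some $c_1>0$. Such an average lies in $[0,1]$, so it exceeds $c_1/2$ with probability at least $c_1/2$. Thus (B.7) forces $\Theta_{1n}+\ell_n\to0$.

*Step 4: $\Theta_{2n}\to0$.* If $M^*$ is replaced by its off-diagonal part, the left side of (B.7) has mean at most $n^{1-s}\sum_kb(K_k)^s\le C\Theta_{1n}\to0$. Hence (B.7) also holds for the diagonal part of $M^*$.

Put $y_{jl}=\zeta_{jl}1(|\zeta_{jl}|\le t_l)$ for $m<j\le2m$. This truncation changes some variable with probability at most $C\ell_n\to0$. Therefore
$$
\Omega_n:=n^{1-s}\sum_k\Big|\sum_{j,l}g_{kl}y_{jl}\Big|^s\stackrel p\to0.
$$
Now $\Omega_n^{1/s}$ is the $\ell^s$ norm of the sum of the independent symmetric vectors $n^{(1-s)/s}y_{jl}(g_{kl})_k$, each of norm at most one. For such sums, the Hoffmann-Jørgensen inequality gives $\mathbb E\Omega_n^{2/s}\le C$ as soon as $\mathbb P(\Omega_n>1)\le1/72$ (Ledoux and Talagrand, 1991, Proposition 6.8). Since $2/s>1$, we conclude that $\mathbb E\Omega_n\to0$.

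We next bound this mean from below. Fix $k$. For $x\ge n\gamma_k$, (A.6) gives $\sum_{j,l}\mathbb P(|g_{kl}y_{jl}|^s>x)\le C$. Independence and Lévy's inequality then give
$$
\mathbb P\Big(\Big|\sum_{j,l}g_{kl}y_{jl}\Big|^s>x\Big)\ge c\sum_{j,l}\mathbb P(|g_{kl}y_{jl}|^s>x).
$$
By (A.6), each probability on the right is at least $c|g_{kl}|^s/x-Ct_l^{-s}$. For a small constant $\eta>0$, this is at least $c|g_{kl}|^s/(2x)$ whenever $n\gamma_k\le x\le\eta|g_{kl}|^st_l^s$. Integrating over this range and summing over $k$ yields
$$
\mathbb E\Omega_n\ge c\,n^{2-s}\sum_{k,l}|g_{kl}|^s\log_+\frac{\eta|g_{kl}|^s}{n^{2-s}\gamma_k\gamma_l}\ge c\,\Theta_{2n}-C\ell_n.
$$
Hence $\Theta_{2n}\to0$.

*Step 5: $r\to\infty$.* By (B.5), we now know that $G_n\stackrel d\to\mathcal N(0,1)$. Repeating Step 1 for $G_n$ shows that (B.6) holds for $\Delta_n^\circ=N^{-1/2}\langle M_\circ,M_\circ^*\rangle$, where $M_\circ,M_\circ^*$ are the off-diagonal parts of $M,M^*$.

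Suppose $r$ is bounded along a subsequence. Let $u,v$ be leading unit eigenvectors of $A,B$. Then $|u_kv_k|\le rw_k$ and $\langle M_x,M_x\rangle\ge(u'M_xv)^2/r$. Maximizing over unit vectors $x$ in (A.5) gives
$$
\|\mathsf H\|\ge\frac1r\sum_{k<l}(u_kv_l+u_lv_k)^2\ge\frac1r\Big(1-2r^2\sum_kw_k^2\Big).
$$
Since $\sum_kw_k^2\le\Theta_{1n}\to0$, eventually $\|\mathsf H\|\ge\lambda_0>0$ along the subsequence.

Let $\psi(z)=\sum_{k<l}x_{kl}z_kz_l$, where $x$ is a leading unit eigenvector of $\mathsf H$, and put
$$
\Psi_n=(2m)^{-1/2}\sum_{j=m+1}^{2m}\{\psi(Z_j)-\psi(\tilde Z_j)\}.
$$
Condition on the second block and its copy. The conditional covariance of $\langle F_1,M_\circ^*\rangle$ with the unit-variance variable $\psi(Z_1)$ is $\|\mathsf H\|\sqrt{2m}\,\Psi_n$. The conditional variance $\tau_n^2$ of $\Delta_n^\circ$ therefore satisfies
$$
\tau_n^2\ge4m^2N^{-1}\|\mathsf H\|^2\Psi_n^2\ge\lambda_0^2\Psi_n^2.
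$$
Conditionally, $\Delta_n^\circ$ is a sum of $m$ i.i.d. members of $\mathcal M$. Lemma A.2(2) gives the Lindeberg condition uniformly over all standardized sums of this kind. Hence $\Psi_n\stackrel d\to\mathcal N(0,1)$, and the conditional distribution function of $\Delta_n^\circ/\tau_n$ converges to $\Phi$ uniformly on $\{\tau_n>0\}$. Along the subsequence, for every $y>0$,
$$
\liminf_n\mathbb P(|\Delta_n^\circ|>\lambda_0y^2)\ge4\{1-\Phi(y)\}^2.
$$
But (B.6) bounds the left side by $8\exp(-\lambda_0^2y^4/32)$. This is a contradiction for large $y$. ∎

**Proof of Corollary 3.1.** Let $x_n=n^{2-s}r^{1-s}$. Condition (3.3) says that $x_n\log n\to0$. Since $(s-1)\log r=(2-s)\log n+\log(1/x_n)$, it is equivalent to $x_n(1+\log r)\to0$. It also implies $r\to\infty$.

Lemma A.1 gives $\Theta_{1n}\le x_n$. Using $\gamma_k\gamma_l\ge|g_{kl}|^{2s}$, $|g_{kl}|\le1/r$ and $\sum_{k,l}|g_{kl}|\le1$, we get
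$$
\Theta_{2n}\le n^{2-s}\sup_{0<y\le1/r}y^{s-1}\{1+s\log(1/y)\}\le Cx_n(1+\log r).
$$
This proves sufficiency.

Under the additional hypotheses, the bound $0\le g_{kk}\le1/r$ shows that at least $cr$ indices satisfy $g_{kk}\ge c/r$. Also $\gamma_k\le r^{-s}$. The diagonal terms alone give $\Theta_{2n}\ge cx_n\{1+\log_+(cr/x_n)\}$. If this tends to zero, then $x_n\to0$ and consequently $x_n(1+\log r)\to0$. ∎

**Proof of Theorem 3.4.** Put $s=\nu/2$.

(1) The hypothesis implies $r\to\infty$. By (B.1) and Lemma A.4, $R_{1n}+R_{2n}\stackrel p\to0$. By (A.1) and Lemma A.1, the off-diagonal part of $J_n$ has $L^2$ norm at most $C\sqrt{n\rho/r}$. In case (b), the same bound holds for its diagonal part.

In case (a), Hölder's inequality and Lemma A.1 give
$$
\sum_k|(AB)_{kk}|^s\le\Big(\sum_k|(AB)_{kk}|\Big)^{2-s}\Big(\sum_k(AB)_{kk}^2\Big)^{s-1}\le\rho^{s/2}r^{1-s}.
$$
Apply Lemma A.3 after scaling the coefficients to unit $\ell^s$ norm. This yields
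$$
\mathbb E\Big|\sum_{i,k}(AB)_{kk}\xi_{ik}\Big|\le C\sqrt{n\rho}\,(n^{1-s/2}r^{1-s})^{1/s},
$$
and the last factor tends to zero. In both cases, therefore,
$$
\hat Q_n/\sigma_n=\sqrt N\rho+G_n+o_p(1+\sqrt{n\rho}).
$$
It suffices to consider subsequences along which $n\rho$ converges in $[0,\infty]$. If the limit is finite, Lemmas A.5 and 3.1 give the formula. If it is infinite, then $\hat T_n\stackrel p\to\infty$ because $G_n=O_p(1)$, and both terms in the formula tend to one.

(2) Here $\nu<4$. We apply the standard second-moment method for mixtures to the models (B.2), with
$$
p=\lceil r_n\rceil,\qquad\pi=\eta_n/(n\sqrt p),\qquad\lambda=\kappa\pi^{-1/s}.
$$
For every $\theta\in\{-1,1\}^p$ the model lies in $\mathcal P_n$, and
$$
n\rho=n(\lambda\pi)^2=\kappa^2\eta_n^{2-2/s}(n^{2-s}p^{1-s})^{1/s}.
$$
Choose $\eta_n\to0$ so slowly that this diverges, and set $b_n=\sqrt N\rho$.

The density of $\mathsf L_{\pm1}$ with respect to $\mathsf L_0$ is $1\pm(\iota-\pi)/(1-\pi)$. Under $\mathsf L_0$, the second term has mean zero and variance $v=\pi/(1-\pi)\le2\pi$. Let $\mathcal R_n$ be the likelihood ratio, for the whole sample, of the uniform mixture over $\theta\in\{-1,1\}^p$ to the null model $\theta=0$. Independence over coordinates and observations gives
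$$
\mathbb E_0\mathcal R_n^2=\Big\{\frac{(1+v)^{2n}+(1-v)^{2n}}2\Big\}^p\le\cosh^p(2nv)\le e^{8\eta_n^2}\to1.
$$
The mixture and the null model thus have total variation distance $o(1)$. Any test of size at most $\alpha+o(1)$ has average power at most $\alpha+o(1)$ over these alternatives, and its worst-case power is no larger. ∎
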